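# Visiting $n$ Targets under Worst-Case Disturbances: $\tilde O(\sqrt n)$-Optimal Controllers on Finite Systems and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plant has to leave a depot, visit $n$ target sets in any order and return, at minimum worst-case cost. We study this problem on finite transition systems, such as the abstractions used in Symbolic Optimal Control. We give a randomized polynomial-time method whose controller is within a factor $O(\sqrt{n\log n})$ of the optimum, both measured from the worst depot state. The controller solves multi-phase reach-avoid problems on random groups of targets. More generally, an integer factor $\rho\in[2,n]$ is achieved in time $2^{O(n\log^2\rho/\rho^2)}$ times a polynomial. Assuming the non-uniform Exponential Time Hypothesis, both results are optimal up to logarithmic factors, in the ratio and in the exponent, respectively. In particular, under that hypothesis no polynomial-time method achieves a factor $o(\sqrt{n/\log n})$.

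## I. Introduction

Abstraction-based synthesis replaces a perturbed nonlinear plant by a finite transition system and solves a game on that system [1]. Symbolic Optimal Control adds worst-case costs to this scheme [2]. Its basic algorithms solve reach-avoid problems with a single target set. Weber and Knoll [3] showed that two targets in succession are handled optimally by using the value function of the second phase as the terminal cost of the first. Missions with several targets, and general trajectory costs, were left open.

If the order of the targets is prescribed, their construction can be iterated. The difficult case is that of a free order, which we call the *quantitative coverage problem*. It is the travelling salesman problem for a disturbed plant. Weber and Knoll later proposed a heuristic for it [4], which fixes an order in advance and comes with a guarantee of finite cost only.

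A parcel delivery illustrates the difficulty. One drive along a street passes $n$ customers at cost $1$, but any one customer may turn out to be blocked. A dedicated trip to a customer always succeeds and also costs $1$. The optimal cost is at most $2$, whereas enforcing any prescribed order costs $n$ (Section V-A). A good controller must therefore let the disturbance influence the order.

In the theory of games on graphs, coverage is known as generalized reachability. It is PSPACE-complete [5], [6], it may require $2^n-1$ memory states, and it is solvable in time $2^n$ times a polynomial [6]. See [7] for recent results on exact optimization variants. Splitting the targets into $\rho$ batches and solving each batch exactly gives a factor $\rho$ in time about $2^{n/\rho}$. In terms of $n$, this is a factor $O(n/\log n)$ in polynomial time. We know of no better guarantee under worst-case disturbances. Much stronger guarantees are known for the related reward maximization problems on deterministic and stochastic systems [8], [9], but they do not cover an adversary.

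This paper proves the following for finite systems with state space $X$.

1. Split the targets at random into $m$ groups, where $m$ is at most a constant multiple of $\sqrt{n/\log(2|X|)}$. With probability at least $1/2$, visiting one target of each group *in a prescribed order* costs no more than the optimal coverage (Theorem III.3).
2. Repeating such missions yields a factor $O(\sqrt{n\log n})$ in randomized polynomial time, relative to the worst depot state. It yields an integer factor $\rho\in[2,n]$ in time $2^{O(n\log^2\rho/\rho^2)}$ times a polynomial (Theorem III.6).
3. Assume the non-uniform Exponential Time Hypothesis. For non-decreasing $\rho=o(\sqrt{n/\log n})$, no method achieves the factor $\rho$ in time $2^{o(n/\rho^2)}$ times a polynomial (Theorem IV.1).

Under that hypothesis, the best exponent of $n$ attainable in polynomial time is thus exactly $1/2$, and it is attained by the multi-phase controllers of [3]. The optimal cost itself is NP-hard to estimate within $n^{1-\varepsilon}$ (Section V-B).

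Several tools are borrowed. Lemma III.5 is a one-sided concentration inequality in the style of Talagrand and Maurey [10], [11]. The lower bound adapts the hashing idea of Marx [12], the use of dispersers by Umans [13], and advice arguments going back to [14], [15]. All these steps are proved below in the form needed.

Section II fixes the terminology. Section III contains the synthesis method and Section IV the lower bound. Section V gives two examples, and Section VI concludes.

## II. Preliminaries

We use the framework of [2], [3].

### A. Basic notation

We write $[a;b]=[a,b]\cap\mathbb Z$ and $\log=\log_2$. Inequalities between functions are pointwise. For a finite set $E$ and $0<q<1$, $\pi_q$ is the distribution of the random subset that contains each element of $E$ independently with probability $q$.

### B. System, controller and optimal control problem

A *system* is a triple $(X,U,F)$, where $F(x,u)$ is a non-empty subset of $X$ for all $x\in X$, $u\in U$. Its dynamics are $x(t+1)\in F(x(t),u(t))$. We say that the *disturbance* chooses the successor.

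A *controller* $\mu$ maps each history $x|_{[0;t]}$ to an input $u(t)$ and a decision whether to stop. Set-valued controllers as in [3] are not needed, since passing to a selection never increases worst-case costs.

An *optimal control problem* $(X,U,F,G,g)$ has a *running cost* $g\colon X\times X\times U\to[0,\infty]$ and a *trajectory cost* $G$, which maps finite state sequences to $[0,\infty]$. A trajectory that first stops at time $T$ costs
$$\sum_{t=0}^{T-1}g(x(t),x(t+1),u(t))+G(x|_{[0;T]}).$$
A trajectory that never stops costs $\infty$. The *closed-loop performance* $L(p,\mu)$ is the supremum of this cost over the closed-loop trajectories from $p$. The *value function* is $V(p)=\inf_\mu L(p,\mu)$.

A problem is *finite* if $X$ and $U$ are finite and all finite costs are rational. We use one algorithmic fact. If a finite problem has a terminal cost, i.e. $G$ depends only on $x(T)$, then its value function and an optimal memoryless controller can be computed in polynomial time by a Dijkstra-type algorithm [2], [16].

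## III. Quantitative coverage problems

We first define the problem, then compare it with random multi-phase problems, and finally turn the comparison into a synthesis method.

### A. Problem definition

Let $A_0,A_1,\dots,A_n\subseteq X$ be non-empty, with $n\ge2$. The sets may overlap. We call $A_0$ the *depot* and identify the *target* $A_i$, $i\ge1$, with its index. A trajectory *visits* $i$ if one of its states, including the initial one, lies in $A_i$.

**III.1 Definition.** The problem $\Pi=(X,U,F,G,g)$ is a *(quantitative) coverage problem* if $G=0$ on the trajectories that visit all targets and end in $A_0$, and $G=\infty$ otherwise. Let $V$ be its value function and $B=\sup_{p\in A_0}V(p)$. A controller $\mu$ is *$\rho$-optimal* if
$$L(p,\mu)\le\rho B\qquad\text{for all }p\in A_0 .$$

For a single depot state $o$, this reads $L(o,\mu)\le\rho V(o)$. The comparison is with all controllers, whatever their memory. A finite coverage problem is given by tables for $F$, $g$ and the sets $A_i$, of total length $|\Pi|$.

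A table of the controller may be exponentially large, so we specify what it means to compute one.

**III.2 Definition.** A *synthesis scheme* draws a random string $\omega$ once and then computes a controller $\mu_{\Pi,\omega}$ from $\Pi$, $\omega$ and the history. It has *ratio* $\rho(n)$ if, for every finite coverage problem with $n$ targets, $\mu_{\Pi,\omega}$ is $\rho(n)$-optimal with probability at least $2/3$. It has *running time* $t(\Pi)$ if each evaluation, including all precomputation, takes at most $t(\Pi)$ times a fixed polynomial in the length of the history.

Once $\omega$ is drawn, the controller is deterministic. Its guarantee must hold against all disturbances, including those that know $\omega$.

### B. Structure of an approximately optimal controller

For $H\subseteq[1;n]$, an integer $k\ge0$ and $\psi\colon X\to[0,\infty]$, let
$$\operatorname{Reach}_k(H,\psi)$$
be the value function for the following trajectory cost: $\psi(x(T))$ if at least $k$ targets of $H$ have been visited, and $\infty$ otherwise. This function is non-decreasing in $k$ and $\psi$, and non-increasing in $H$.

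Let $\chi$ be $0$ on $A_0$ and $\infty$ elsewhere. For pairwise disjoint groups $H_1,\dots,H_m\subseteq[1;n]$ define
$$V_0=\operatorname{Reach}_0(\emptyset,\chi),\qquad V_j=\operatorname{Reach}_k(H_j,V_{j-1}),\quad j\in[1;m].\tag{1}$$

On a finite system, problem $j$ in (1) becomes a terminal cost problem when the state is augmented by the first $k$ visited targets of $H_j$, with ties broken by index. Hence it has an optimal controller. For $k=1$ no augmentation is needed, because stopping at the first visit is optimal. In that case (1) is the recursion of [3] for the target sets $\bigcup_{i\in H_j}A_i$.

The *multi-phase controller* runs optimal controllers for $V_m,V_{m-1},\dots,V_0$ in this order, and switches whenever the current one stops. Suppose that it starts at $p$ with $V_m(p)<\infty$. If phase $j\ge1$ leads from $x$ to $y$, its running cost is at most $V_j(x)-V_{j-1}(y)$. By telescoping, the controller stops in $A_0$ at cost at most $V_m(p)$. By disjointness, it visits at least $mk$ distinct targets from the groups.

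For the rest of this subsection, $\Pi$ is a finite coverage problem with value function $V$, and
$$\Lambda=2\lceil\log(2|X|)\rceil .$$
The following comparison is the central result.

**III.3 Theorem.** *Let $k,m\ge1$, and let $R\subseteq[1;n]$ have $r\ge64m^2(k+\Lambda)$ elements. Assign each element of $R$ independently and uniformly to one of $H_1,\dots,H_m$. Then, with probability at least $1/2$,*
$$V_m\le V\ \text{ on }X\qquad\text{and}\qquad |H_j|\le2r/m\ \text{ for all }j.\tag{2}$$

The disturbance knows the groups and may try to present them in the wrong order. To limit this effect, we compare every phase with one sparser random set $S$ of targets. Each phase will be charged to $k+O(\log|X|)$ of the targets in $S$ on average, and an optimal coverage visits all of $S$. Two lemmas are needed.

**III.4 Lemma.** *Let $S,H\subseteq[1;n]$ with $|S\setminus H|\le d$, and put $W_b=\operatorname{Reach}_b(S,\chi)$. For all $b\ge0$ and $k\ge1$,*
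$$\operatorname{Reach}_k(H,W_b)\le W_{b+k+d}.$$

**III.5 Lemma.** *Let $\mathcal A$ be a non-empty family of subsets of a finite set $E$, and put $d(Z,\mathcal A)=\min_{C\in\mathcal A}|Z\setminus C|$. If $0<2\theta\le q<1$, then*
$$\mathbb E_{Z\sim\pi_\theta}\,2^{d(Z,\mathcal A)}\le1/\pi_q(\mathcal A).$$

*Proof of Lemma III.4.* Let $\mu$ have performance $c<\infty$ at $p$ in the problem defining $W_{b+k+d}$. Every closed-loop trajectory visits at least $b+k+d$ targets of $S$ by the time it stops, and hence at least $k$ targets of $H$. Let $\tau$ be the first time at which at least $k$ targets of $H$ have been visited. Strictly before $\tau$, at most $k-1+d$ targets of $S$ are visited.

Fix such a prefix $x|_{[0;\tau]}$, with running cost $c_1$. The continuation of $\mu$ is a controller started at $x(\tau)$. Each of its trajectories visits at least $b$ targets of $S$, stops in $A_0$ and costs at most $c-c_1$. Thus $c_1+W_b(x(\tau))\le c$.

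The controller that follows $\mu$ and stops at $\tau$ therefore shows $\operatorname{Reach}_k(H,W_b)(p)\le c$. Take the infimum over $\mu$. ∎

*Proof of Lemma III.5.* We use induction on $|E|$, the case $E=\emptyset$ being trivial. Fix $e\in E$ and let
$$\mathcal A_0=\{C\in\mathcal A: e\notin C\},\qquad \mathcal A_1=\{C\setminus\{e\}: e\in C\in\mathcal A\}.$$
Let $\alpha_0,\alpha_1$ be their $\pi_q$-measures on $E\setminus\{e\}$, so that $\pi_q(\mathcal A)=(1-q)\alpha_0+q\alpha_1$.

Put $d_i=d(Z\setminus\{e\},\mathcal A_i)$, which is $\infty$ if $\mathcal A_i$ is empty. Then $d(Z,\mathcal A)$ equals $\min\{d_0,d_1\}$ if $e\notin Z$, and $\min\{1+d_0,d_1\}$ if $e\in Z$. The induction hypothesis gives
$$\mathbb E\,2^{d(Z,\mathcal A)}\le\frac{1-\theta}{\max\{\alpha_0,\alpha_1\}}+\frac{\theta}{\max\{\alpha_0/2,\alpha_1\}}.$$

If $\alpha_1\ge\alpha_0$, the right-hand side is $1/\alpha_1\le1/\pi_q(\mathcal A)$. Otherwise let $t=\max\{1/2,\alpha_1/\alpha_0\}$. The product of the right-hand side and $\pi_q(\mathcal A)$ is at most
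$$(1-\theta+\theta/t)(1-q+qt)\le\exp\big((1-t)(\theta/t-q)\big)\le1,$$
since $\theta/t\le2\theta\le q$. ∎

*Proof of Theorem III.3.* Colour the elements of $R$ independently and uniformly with $2m$ colours. Let $C_1,\dots,C_{2m}$ be the colour classes. We may take $H_j=C_j\cup C_{m+j}$. Define $\bar V_j$ by (1) with $C_j$ in place of $H_j$. By monotonicity, $V_m\le\bar V_m$.

Let $E_j=R\setminus(C_1\cup\dots\cup C_{j-1})$. For $j\le m$, conditionally on $C_1,\dots,C_{j-1}$, the function $\bar V_{j-1}$ is fixed and $C_j$ has distribution $\pi_{q_j}$ on $E_j$, where
$$q_j=\frac1{2m-j+1}\in\Big[\frac1{2m},\frac12\Big].$$
Independently of the colours, draw $Z\sim\pi_\theta$ on $R$ with $\theta=1/(4m)$. Put $S=Z\cap E_{m+1}$ and $W_b=\operatorname{Reach}_b(S,\chi)$.

For $j\in[1;m]$ and $x\in X$ define
$$\mathcal A_{j,x}=\{C\subseteq E_j:\ \operatorname{Reach}_k(C,\bar V_{j-1})(x)\ge\bar V_j(x)\}.$$
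This family contains $C_j$. Let
$$d_j=\max_{x\in X}d(Z\cap E_j,\mathcal A_{j,x}),\qquad b_j=\sum_{i=1}^j(k+d_i).$$

*Step 1: $\bar V_j\le W_{b_j}$ for all $j\in[0;m]$.* For $j=0$ this is an equality. Let $j\ge1$ and $x\in X$. Since $S\subseteq Z\cap E_j$, some $C\in\mathcal A_{j,x}$ satisfies $|S\setminus C|\le d_j$. By induction and Lemma III.4,
$$\bar V_j(x)\le\operatorname{Reach}_k(C,\bar V_{j-1})(x)\le\operatorname{Reach}_k(C,W_{b_{j-1}})(x)\le W_{b_j}(x).$$
A full coverage visits all of $S$, so $W_{|S|}\le V$. Consequently, $b_m\le|S|$ implies $V_m\le V$.

*Step 2: $\mathbb E\,d_j\le\Lambda$.* Fix $j$ and $x$, and let $\alpha=\pi_{q_j}(\mathcal A_{j,x})$. Condition on $C_1,\dots,C_{j-1}$ and write $Y=\bar V_j(x)$. Then $\alpha=f(Y)$, where $f(y)=\Pr[Y\ge y]$.

If the event $\{f(Y)\le\delta\}$ is non-empty, it equals $\{Y\ge y_0\}$, where $y_0$ is the least possible value of $Y$ with $f(y_0)\le\delta$. Hence $\Pr[\alpha\le\delta]\le\delta$ for all $\delta>0$, and
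$$\mathbb E\,\alpha^{-1/2}\le1+\int_1^\infty t^{-2}\,dt=2 .$$

Now condition on all colours and apply Lemma III.5 and Jensen's inequality. Averaging over the colours gives
$$\mathbb E\,2^{d(Z\cap E_j,\mathcal A_{j,x})/2}\le\mathbb E\,\alpha^{-1/2}\le2 .$$
Summing over $x$ yields $\mathbb E\,2^{d_j/2}\le2|X|$. By Jensen's inequality again, $\mathbb E\,d_j\le\Lambda$.

*Step 3: conclusion.* We bound three probabilities.

- By Markov's inequality, $b_m>4m(k+\Lambda)$ has probability at most $1/4$.
- The variable $|S|$ is binomial with mean $r/(8m)\ge8m(k+\Lambda)\ge24$. By Chebyshev's inequality, $|S|<4m(k+\Lambda)$ has probability at most $1/6$.
- By Chebyshev's inequality, some $|H_j|$ exceeds $2r/m$ with probability at most $m^2/r\le1/192$.

The sum is less than $1/2$. Outside these events, Step 1 gives (2). ∎

### C. Fully-automated approximate solution

Fix $k\ge1$ and put $\kappa=k+\Lambda$. Let $m(r)$ be the largest $m\in\{1,2,4,\dots\}$ with $64m^2\kappa\le r$, and let $m(r)=1$ if there is none. This function is non-decreasing and satisfies
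$$m(r)\ge\tfrac1{16}\sqrt{r/\kappa}.\tag{3}$$
The controller is given in Fig. 1.

---

**Offline:** Draw $2n$ independent uniform maps $c_1,\dots,c_{2n}\colon[1;n]\to[1;2^{\lceil\log n\rceil}]$.

**Online,** at a depot state $p$:

1. Let $R$ be the set of unvisited targets. If $R=\emptyset$, stop.
2. Put $m=m(|R|)$ and $k'=\min\{k,|R|\}$.
3. For each $l\in[1;2n]$, form the groups $H_j=\{i\in R: c_l(i)\equiv j \pmod m\}$, $j\in[1;m]$. Discard $l$ if some group has more than $2|R|/m$ elements. Otherwise solve (1) with $k'$ in place of $k$.
4. Select a remaining $l$ with least $V_m(p)$. If none has a finite value, stop.
5. Run its multi-phase controller to completion, and go to line 1.

---

*Fig. 1. Controller for the coverage problem. One pass through lines 1–5 is a round.*

**III.6 Theorem.** *Let $\Pi$ be a finite coverage problem.*

*(i) With probability at least $1-2^{-n}$, the controller in Fig. 1 is $\big(1+32\sqrt{n(k+\Lambda)}/k\big)$-optimal.*

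*(ii) For every integer $\rho\in[2;n]$, a suitable choice of $k$ gives a synthesis scheme with ratio $\rho$ and running time*
$$2^{O(n\log^2\rho/\rho^2)}\,|\Pi|^{O(1)},$$
*with absolute implied constants. In particular, the ratio $\lceil\sqrt{n\log n}\,\rceil$ is achieved in polynomial time.*

For $k=1$, part (i) gives the ratio $O(\sqrt{n\log(2|X|)})$, using only ordinary reach-avoid problems on the given system.

*Proof.* (i) We may assume $B<\infty$. Call a non-empty set $R\subseteq[1;n]$ *good* if some index $l$ retained in line 3 gives $V_m\le V$.

If $m(|R|)=1$, then $R$ is good, by Lemma III.4 with $S=H=R$, $b=d=0$ and $k'$ in place of $k$. Otherwise $k'=k$, and Theorem III.3 applies independently to each $c_l$. So $R$ fails to be good with probability at most $2^{-2n}$. With probability at least $1-2^{-n}$, all non-empty sets $R$ are good simultaneously. Assume this from now on.

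Whatever the disturbance does, each round costs at most $B$ and ends in the depot. A round with $k'<k$ is the last one. Any other round that starts with $r$ unvisited targets visits at least $k\,m(r)$ of them.

Assign to such a round the integers $i\in[r-k\,m(r)+1;\,r]$. These intervals are disjoint for different rounds. On each of them, the sum of $1/(k\,m(i))$ is at least $1$. By (3), the number of rounds is therefore at most
$$1+\sum_{i=1}^n\frac1{k\,m(i)}\le1+\frac{16\sqrt\kappa}{k}\sum_{i=1}^n i^{-1/2}\le1+\frac{32\sqrt{n\kappa}}k .$$

(ii) Let $k$ be the least positive integer with $32\sqrt{n(k+\Lambda)}\le(\rho-1)k$. By (i), the ratio is $\rho$. Put $\beta=4096n/\rho^2$. Since $\rho-1\ge\rho/2$, the condition on $k$ holds whenever $k^2\ge\beta(k+\Lambda)$. Hence
$$k\le1+\beta+\sqrt{\beta\Lambda}.$$

By (3), each retained group has at most $32\sqrt{n\kappa}\le\rho k$ elements. The number of its subsets of size at most $k$ is at most $\rho^k(1+1/\rho)^{\rho k}\le(e\rho)^k$. So each problem in (1) is a terminal cost problem with at most $|X|(e\rho)^k$ states.

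Let $\lambda=\log(e\rho)\ge1$. From $\lambda\sqrt{\beta\Lambda}\le\beta\lambda^2+\Lambda/4$ we obtain $k\lambda\le\lambda+2\beta\lambda^2+\Lambda/4$. Thus
$$(e\rho)^k\le2e\rho\sqrt{|X|}\;2^{2\beta\lambda^2}.$$

The controller is evaluated by replaying the history. This involves at most $n$ rounds with $O(n^2)$ such problems each. After scaling $g$ to integers, all finite values have polynomial bit length. The running time follows. For $\rho=\lceil\sqrt{n\log n}\,\rceil$, the exponent $2\beta\lambda^2$ is $O(\log n)$. ∎

The guarantee passes to nonlinear plants by the usual refinement argument [1], [2].

**III.7 Corollary.** *Let $\Pi$ be a coverage problem on an arbitrary system. Let $\Pi'$ be a finite coverage problem, with primed data, the same number of targets and $U'\subseteq U$. Suppose that $Q\colon X\to X'$ satisfies*
$$Q(F(x,u))\subseteq F'(Q(x),u),\qquad g(x,y,u)\le g'(Q(x),Q(y),u),\qquad Q^{-1}(A_i')\subseteq A_i$$
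*for all $x,y\in X$, $u\in U'$ and $i\in[0;n]$. If $\mu'$ is $\rho$-optimal for $\Pi'$, then $\mu'$ applied to the quantized history has performance at most $\rho B'$ at every $p\in Q^{-1}(A'_0)$.*

*Proof.* The image under $Q$ of a closed-loop trajectory is a closed-loop trajectory of $\mu'$ with the same inputs and stopping time. Its running cost and trajectory cost are at least those of the original. ∎

Here $B'$ is the optimum of the abstraction. We make no claim about its distance from the optimum of the plant.

## IV. A lower bound for all synthesis schemes

The *non-uniform Exponential Time Hypothesis* is the circuit version of the hypothesis in [17]. It states that satisfiability of 3-CNF formulas on $\nu$ variables cannot be decided by Boolean circuits of size $2^{o(\nu)}$.

**IV.1 Theorem.** *Assume the non-uniform Exponential Time Hypothesis. Let $\rho(n)$ be a non-decreasing sequence of positive integers with $\rho(n)=o(\sqrt{n/\log n})$. Then no synthesis scheme has ratio $\rho(n)$ and running time*
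$$2^{o(n/\rho(n)^2)}\,|\Pi|^{O(1)}.$$
*This holds even for minimum-time problems ($g\equiv1$) with a single depot state. In particular, no polynomial-time scheme has ratio $o(\sqrt{n/\log n})$.*

The plant in the proof has several regions, each built from a formula. An unsatisfiable formula lets the controller visit almost all targets quickly. A satisfying assignment lets the disturbance confine it to a few targets. A good controller must find an unsatisfiable formula without having time to try all regions.

*Proof.* Suppose that such a scheme exists. Let $n$ be large, write $\rho=\rho(n)$, and put
$$a=7\rho+1,\qquad \nu=\Big\lfloor\frac n{512\rho^2}\Big\rfloor,\qquad \ell=\big\lceil\sqrt{\nu/\log n}\,\big\rceil,\qquad s=\lceil\nu/\ell\rceil .$$
We have $\nu/\log n\to\infty$ and $a\le8\rho$. Hence, for large $n$,
$$2\ell\le2^s,\qquad \ell s\le2\nu\le\frac n{4a^2},\qquad \ell\log n+s=O(\sqrt{\nu\log n})=o(\nu).\tag{4}$$

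A *formula* is a set of clauses, each with at most three literals, on $\nu$ variables. There are $2^{O(\nu^3)}$ formulas. After adding unused variables, we split the variables into $\ell$ blocks of length $s$. A pair $(i,w)\in[1;\ell]\times\{0,1\}^s$ stands for giving block $i$ the value $w$.

*Step 1: two auxiliary objects.* Let $D=\lfloor n/(a\ell)\rfloor$. There are sets $\Gamma(i,w)\subseteq[1;n]$ of size at most $D$ with the following property:

$(*)$ Every $R\subseteq[1;n]$ with $|R|\ge n/a$ is disjoint from $\Gamma(i,w)$ for fewer than $n$ pairs $(i,w)$.

To see this, form each set by $D$ independent uniform draws. By (4), $D/a\ge n/(2a^2\ell)\ge2s$. A union bound over $R$ and over sets of $n$ pairs bounds the probability of failure by
$$2^n(\ell2^s)^ne^{-nD/a}\le(2^{2s}e^{-2s})^n<1 .$$

Next, fix a prime $P$ with $sn^2<P\le2sn^2$. For $z\in\mathbb F_P$ put $h_z(w)=\sum_{t=0}^{s-1}w_tz^t\in\mathbb F_P$. Two distinct strings have the same image for at most $s-1$ values of $z$. Hence, for every set of fewer than $n$ strings, some $h_z$ is injective on that set.

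*Step 2: the plant.* The *region* of a formula $\varphi$ has the following states: a hub, all $(z,y)\in\mathbb F_P\times\mathbb F_P^\ell$, all pairs $(i,w)$, a state $\bot$, and a state $\langle t\rangle$ for each $t\in[1;n]$. The state $\langle t\rangle$ belongs to $A_t$ only, and the other states belong to no target. With $o$ denoting the depot state, the transitions are as follows.

| State | Input | Possible successors |
|---|---|---|
| hub | exit | $o$ |
| hub | $z\in\mathbb F_P$ | all $(z,y)$ with $y\in\mathbb F_P^\ell$ |
| $(z,y)$ | a clause of $\varphi$ | $\bot$, and all $(i,w)$ with $h_z(w)=y_i$ that make a literal of the clause true |
| $(i,w)$ | $t\in\Gamma(i,w)$ | $\langle t\rangle$ |
| $\bot$ | $t\in[1;n]$ | $\langle t\rangle$ |
| $\langle t\rangle$ | any | hub |

Let $M=3a$. The problem $\Pi(\varphi_1,\dots,\varphi_M)$ consists of $o$ and disjoint regions for the $M$ formulas, with $g\equiv1$. Two kinds of input are available at $o$.

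- "Enter $j$" leads to the hub of region $j$ in exactly $n$ steps.
- "Fetch $t$" leads back to $o$ in exactly $a$ steps and visits target $t$ only.

These delays are realized by chains of auxiliary states that ignore the input. All unspecified inputs leave the state unchanged. By (4), $|\Pi|=2^{O(\ell\log n+s)}=2^{o(\nu)}$.

*Step 3: if some $\varphi_j$ is unsatisfiable, then $V(o)\le7n$.* The controller enters region $j$. Suppose that it is at the hub and that the set $R$ of unvisited targets has at least $n/a$ elements. We show that it can visit a new target and return to the hub in four steps.

Call a pair $(i,w)$ *useless* if $\Gamma(i,w)\cap R=\emptyset$. By $(*)$, the controller can choose $z$ such that $h_z$ is injective on the strings occurring in useless pairs. Let $(z,y)$ be the successor. For each block $i$, at most one useless pair $(i,w)$ has $h_z(w)=y_i$. Give block $i$ that value if it exists, and an arbitrary value otherwise.

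The resulting assignment violates a clause of $\varphi_j$, and the controller chooses that clause. A successor $(i,w)$ makes a literal of the clause true, so $w$ differs from the value given to block $i$. Hence $(i,w)$ is not useless. From it, and also from $\bot$, the controller visits a target of $R$ and returns to the hub.

Once $|R|<n/a$, the controller exits and fetches the remaining targets. The total time is at most $n+4n+1+n\le7n$.

*Step 4: satisfiable regions are slow.* For every satisfiable formula fix a satisfying assignment $(w_1,\dots,w_\ell)$. In its region, the *canonical disturbance* answers $z$ by $y=(h_z(w_1),\dots,h_z(w_\ell))$. It answers a clause by $(i,w_i)$, where $i$ is the first block that makes a literal of the clause true. Then only targets in $\bigcup_i\Gamma(i,w_i)$ are visited in that region, and there are at most $\ell D\le n/a$ of them.

Consider a trajectory that completes the mission, enters only satisfiable regions, and meets the canonical disturbance there. Each of its excursions from $o$ takes at least $a$ steps per distinct target visited. So the trajectory takes at least $an>7\rho n$ steps.

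*Step 5: testing a formula.* A *test* consists of an index $j\in[1;M]$ and satisfiable formulas $\varphi_i$, $i\ne j$, together with their fixed assignments. On input $\varphi$, it builds $\Pi(\varphi_1,\dots,\varphi_M)$ with $\varphi_j=\varphi$ and draws $\omega$. It then simulates $\mu_{\Pi,\omega}$ from $o$ against the canonical disturbances.

The test *accepts* as soon as the controller applies "enter $j$" at $o$. It rejects if the controller stops first, or if $7\rho n$ steps pass. It never needs a satisfying assignment of $\varphi$. Given $\Gamma$ and $P$, it runs in time $2^{o(\nu)}$, because $n/\rho^2=O(\nu)$ and $n=2^{o(\nu)}$.

Let $\varphi$ be unsatisfiable. By Step 3, a $\rho$-optimal controller completes the mission within $7\rho n$ steps against every disturbance. By Step 4, it must enter region $j$ in the simulation. So every test accepts $\varphi$ with probability at least $2/3$.

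Now let $\mathcal D$ be any distribution on satisfiable formulas. Draw $\varphi$ and the $\varphi_i$, $i\neq j$, independently from $\mathcal D$, and draw $j$ uniformly. The tuple $(\varphi_1,\dots,\varphi_M,\omega)$ is independent of $j$. So is the trajectory obtained by using the canonical disturbance in all $M$ regions. This trajectory applies "enter" at most $7\rho$ times in $7\rho n$ steps, and the simulation follows it until the test ends. Hence the test accepts with probability at most $7\rho/M<1/3$.

*Step 6: circuits.* There are finitely many tests and formulas. By the minimax theorem, there is a single distribution on tests under which *every* satisfiable formula is accepted with probability at most $1/3$. Every unsatisfiable formula is still accepted with probability at least $2/3$.

Take the majority of $O(\nu^3)$ independent tests. By Hoeffding's inequality and a union bound, some fixed choice of tests and random strings is correct on all formulas. Hard-wiring this choice, $\Gamma$ and $P$ gives a circuit of size $2^{o(\nu)}$ for satisfiability.

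Finally, $\nu$ tends to infinity with $n$, and it increases by at most one when $n$ does, since $\rho$ is non-decreasing. So every large $\nu$ occurs, which contradicts the hypothesis.

The last assertion of the theorem follows because every ratio in $o(\sqrt{n/\log n})$ has a non-decreasing integer majorant in $o(\sqrt{n/\log n})$. ∎

## V. Examples

The first example shows, without any complexity assumption, that the square root in Theorem III.3 is necessary. The second explains why the method provides no comparable estimate of the optimal cost.

### A. Parcel delivery along a street

A drive from the depot $o$ passes $n$ customers in a row and returns, at cost $h\in[1;n]$. On each drive the disturbance may block up to $h$ customers, and the others are served. A dedicated trip serves one chosen customer at cost $1$. The state records the position, the number of blocks used and whether the current customer is served, so $|X|=O(nh)$. One drive followed by dedicated trips gives $V(o)\le2h$.

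Consider (1) with $k=1$ and any disjoint groups. Call a group *small* if it has at most $h$ members. Whenever the next group in the prescribed order is small, the disturbance blocks its members. Otherwise it blocks nobody. This respects the budget of each drive, and each small group requires its own dedicated trip. At most $n/h$ groups are not small, so
$$V_m(o)\ge m-n/h .$$
For a square $n$ and $h=\sqrt n$, the inequality $V_m(o)\le V(o)$ thus forces $m\le3\sqrt n$, however the groups are chosen.

For $h=1$ and $n$ singleton groups, all groups are small and $V_n(o)=n$. This is the example from Section I.

### B. Estimating the optimal cost

We vary the vertex cover construction of [5]. Given a graph on $[1;n]$, let $X=\{o\}\cup[1;n]$, $A_0=\{o\}$ and $A_i=\{i\}$. At $o$, the controller may choose an edge at cost $0$, and the disturbance then chooses one of its endpoints. Alternatively, the controller may move to a chosen vertex at cost $1$. Every vertex leads back to $o$ at cost $0$.

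Then $V(o)$ is the independence number of the graph. For the upper bound, the controller chooses edges between unvisited vertices as long as possible, and pays for the remaining independent set. For the lower bound, the disturbance fixes a maximum independent set and always chooses an endpoint outside it.

For every $\varepsilon>0$, the independence number is NP-hard to approximate within $n^{1-\varepsilon}$ [18]. The same therefore holds for $V(o)$. Unless P = NP, no deterministic polynomial-time method can announce in advance a valid cost bound within that factor of the optimum. The controller in Fig. 1 does not need such a bound, since it computes value functions only for the sets $R$ that actually occur.

## VI. Conclusions and Outlook

On finite systems with worst-case disturbances, multi-phase reach-avoid controllers on random groups solve the coverage problem within a factor $O(\sqrt{n\log n})$ in randomized polynomial time. Under the non-uniform Exponential Time Hypothesis, no polynomial-time method achieves $o(\sqrt{n/\log n})$. Our constants are large and have not been optimized, so the results concern asymptotic behaviour rather than missions with a few dozen targets.

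Several questions remain. A factor $\log n$ separates the two polynomial-time bounds, and we do not know a deterministic choice of the groups. The hard plants of Section IV have target sets with several states and a size that is superpolynomial in $n$. Whether the exponent $1/2$ can be improved for singleton targets, or for abstractions of particular vehicle models, is open.
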